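# A Short Proof of the Fidelity-of-Binegativity Bound on Entanglement Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few lower bounds on the entanglement cost can be evaluated for a general mixed state. Wang, Jing, and Zhu showed that, in finite dimensions, the logarithmic fidelity of binegativity is such a bound for operations that completely preserve positivity of the partial transpose (PPT operations). It is given by a semidefinite program and vanishes only on PPT states. We prove their theorem in full in two short steps. A separating hyperplane produces two operators on a single copy of the state, and the tensor powers of these operators bound the fidelity of every dilution protocol. The proof uses no entropy, regularization, or additivity theorem. The corresponding bounds for parallel channel simulation follow directly.

*Introduction.*—Distant parties cannot create entanglement by local operations and classical communication (LOCC), so every entangled state they prepare consumes a resource [1]. The entanglement cost measures this consumption in Bell pairs per copy. Under LOCC it equals the regularized entanglement of formation [2], an expression that involves arbitrarily many copies of the state. This makes single-copy lower bounds valuable.

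The semidefinite programming (SDP) bounds of Wang and Duan [3] and of Lami and Regula [4] can vanish on states that are not PPT. Wang, Jing, and Zhu [5] overcame this with the logarithmic fidelity of binegativity. Their proof has three parts. First, the cost is bounded by the regularized PPT relative entropy of entanglement, a result quoted from Ref. [6] that rests on asymptotic continuity. Second, monotonicity of the sandwiched Rényi divergences leads from relative entropy to fidelity. Third, the resulting quantity is shown to be additive. This last part takes a block-matrix SDP for the root fidelity, derives a dual with four matrix variables, checks Slater's condition, and rebalances the dual by the arithmetic-geometric mean inequality before taking tensor products.

Two later works revisit the bound. Fang, Fawzi, and Fawzi [7] improve it using a general theory of regularized relative entropies between sets whose polars are closed under tensor products. Kondra *et al.* [8] replace the first two parts by a max-relative entropy estimate, which also gives an exponential strong converse. They take the third part, additivity, from Ref. [5].

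In this paper, we give a complete proof that does not pass through additivity. The idea is to purify the target state first. The squared fidelity then becomes the maximum of a linear function, and all the information needed about the state fits into inequalities of the form $-Y\preceq X\preceq Y$. Such inequalities survive tensor powers unchanged, so they can be applied directly to the output of a protocol.

*Static entanglement cost.*—All systems are finite-dimensional and logarithms are to base two. For Hermitian operators, $\pm X\preceq Y$ means $-Y\preceq X\preceq Y$. The partial transpose $T_B$ acts on all of Bob's systems. It preserves the trace and satisfies $\operatorname{Tr}[XY]=\operatorname{Tr}[X^{T_B}Y^{T_B}]$. A state $\pi$ is PPT if $\pi^{T_B}\succeq0$. A channel $\Lambda$ is a PPT operation if $T_B\circ\Lambda\circ T_B$ is completely positive. PPT operations include LOCC and send PPT states to PPT states.

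Let $\Phi_K=\frac1K\sum_{i,j=1}^K|ii\rangle\langle jj|$. The cost of a state $\rho$ on $AB$ under a class $\Omega$ of channels is

$$
E_{C,\Omega}(\rho)=\inf\Big\{r\ge0:\ \lim_{n\to\infty}\inf_{\Lambda\in\Omega}\big\|\rho^{\otimes n}-\Lambda(\Phi_{\lfloor2^{rn}\rfloor})\big\|_1=0\Big\},
$$

and $E_C$ is the cost under LOCC. With $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, the objects introduced in Ref. [5] are

$$
\mathrm{PPT}_2=\big\{\sigma\succeq0:\ \pm\sigma^{T_B}\preceq\omega\ \text{ for some }\omega\text{ with }\|\omega^{T_B}\|_1\le1\big\},
$$

$$
f(\rho)=\max_{\sigma\in\mathrm{PPT}_2}F(\rho,\sigma),\qquad E^{1/2}_{N,2}(\rho)=-\log f(\rho).
$$

We use three textbook facts.

(i) *Uhlmann's theorem* [9,10]. Let $\psi=|\psi\rangle\langle\psi|$ be a purification of $\rho$ on $ABE$, where $E$ is a copy of $AB$. For every $\sigma\succeq0$, normalized or not,

$$
F(\rho,\sigma)=\max\{\operatorname{Tr}[\psi\tau]:\ \tau\succeq0,\ \operatorname{Tr}_E\tau=\sigma\}.
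$$

(ii) *Separation* [11]. If $\mathcal C$ and $\mathcal P$ are disjoint nonempty convex subsets of a finite-dimensional real vector space, then some nonzero linear functional $\ell$ satisfies $\sup_{\mathcal C}\ell\le\inf_{\mathcal P}\ell$.

(iii) *The Fuchs–van de Graaf inequality* [12]. Any two states satisfy $\frac12\|\rho-\xi\|_1\ge1-\sqrt{F(\rho,\xi)}$.

Equation (1) below is Theorem 1 of Ref. [5].

**Theorem 1 (Cost of preparing a state).** *Every finite-dimensional bipartite state $\rho$ satisfies*

$$
E_C(\rho)\ \ge\ E_{C,\mathrm{PPT}}(\rho)\ \ge\ E^{1/2}_{N,2}(\rho).\tag{1}
$$

*More precisely, for all integers $n,K\ge1$ and every channel $\Lambda$ from $\mathbb C^K\otimes\mathbb C^K$ to $A^nB^n$ that sends separable states to PPT states,*

$$
F\big(\rho^{\otimes n},\Lambda(\Phi_K)\big)\le K f(\rho)^n.\tag{2}
$$

**Proof.** Fix $\psi$ as in (i) and a number $t>f(\rho)$.

*Step 1: one copy.* We claim that there are Hermitian operators $R,S$ on $AB$ with

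$$
\psi\preceq R\otimes I_E,\qquad \pm R^{T_B}\preceq S,\qquad \|S^{T_B}\|_\infty\le t.\tag{3}
$$

Suppose not. Then the convex set of triples

$$
\big(R\otimes I_E-\psi,\ \ S-R^{T_B},\ \ S+R^{T_B}\big),\qquad R,S\text{ Hermitian},\quad\|S^{T_B}\|_\infty\le t,
$$

misses the cone of positive semidefinite triples. By (ii), the trace pairing with some nonzero Hermitian triple $(\tau,C,D)$ separates the two sets. This pairing is bounded below on the cone, so $\tau,C,D\succeq0$ and its infimum there is zero. With $\sigma=\operatorname{Tr}_E\tau$ and $\omega=C+D$, the separation inequality reads

$$
\operatorname{Tr}\big[R^{T_B}(\sigma^{T_B}-C+D)\big]+\operatorname{Tr}\big[S^{T_B}\omega^{T_B}\big]\le\operatorname{Tr}[\psi\tau].\tag{4}
$$

Since $R$ is unrestricted, $\sigma^{T_B}=C-D$, and therefore $\pm\sigma^{T_B}\preceq\omega$. If $\omega$ were zero, then $C$, $D$, $\sigma$, and $\tau$ would all be zero. We may thus rescale the triple so that $\|\omega^{T_B}\|_1=1$, which puts $\sigma$ in $\mathrm{PPT}_2$. Maximizing Eq. (4) over $S$ and using (i) gives

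$$
t\le\operatorname{Tr}[\psi\tau]\le F(\rho,\sigma)\le f(\rho),
$$

a contradiction.

*Step 2: $n$ copies.* For Hermitian operators,

$$
\pm X_j\preceq Y_j\ \text{ for all }j\quad\Longrightarrow\quad\pm X_1\otimes\cdots\otimes X_n\preceq Y_1\otimes\cdots\otimes Y_n.\tag{5}
$$

Indeed, write $Y_j=P_j+Q_j$ and $X_j=P_j-Q_j$ with $P_j,Q_j\succeq0$. The product of the $Y_j$ expands into $2^n$ positive semidefinite terms, and the product of the $X_j$ expands into the same terms with signs. As $\psi\succeq0$, Eqs. (3) and (5) give $R\succeq0$ and

$$
\psi^{\otimes n}\preceq R^{\otimes n}\otimes I_{E^n},\qquad (R^{T_B})^{\otimes n}\preceq S^{\otimes n}.\tag{6}
$$

The separable state $\theta=\frac1K\sum_i|ii\rangle\langle ii|$ satisfies $\Phi_K\preceq K\theta$, because $K\theta$ is a projector whose range contains that of $\Phi_K$. Hence $\Lambda(\Phi_K)\preceq K\pi$, where $\pi=\Lambda(\theta)$ is a PPT state. Therefore

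$$
\begin{aligned}
F\big(\rho^{\otimes n},\Lambda(\Phi_K)\big)
&\le\operatorname{Tr}\big[R^{\otimes n}\Lambda(\Phi_K)\big]&&\text{by (i) and (6)}\\
&\le K\operatorname{Tr}\big[R^{\otimes n}\pi\big]=K\operatorname{Tr}\big[(R^{T_B})^{\otimes n}\pi^{T_B}\big]&&\text{since }R\succeq0\\
&\le K\operatorname{Tr}\big[S^{\otimes n}\pi^{T_B}\big]=K\operatorname{Tr}\big[(S^{T_B})^{\otimes n}\pi\big]&&\text{by (6) and }\pi^{T_B}\succeq0\\
&\le Kt^n&&\text{by (3), as }\pi\text{ is a state.}
\end{aligned}
$$

Letting $t\downarrow f(\rho)$ proves Eq. (2).

At any rate $r<-\log f(\rho)$, Eq. (2) forces the fidelity of PPT protocols to zero, so by (iii) their error cannot vanish. This is the second inequality in Eq. (1). The first holds because LOCC channels are PPT operations. ∎

The ingredients have known origins. The inequality $\psi\preceq R\otimes I_E$ is the dual constraint in Watrous's SDP for the squared fidelity [10]. The other two conditions in Eq. (3) are those of Wang and Duan [3], who use the support projector of $\rho$ in place of $R$. Implication (5) is standard; see Ref. [13, Lemma S19]. For PPT operations, Eq. (2) is due to Kondra *et al.* [8], and $\Phi_K\preceq K\theta$ plays the role of their max-relative entropy estimate. A strong converse at the cost itself has since been obtained by Parentin and Ganardi [14].

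Our contribution is the shorter proof. Step 1 is still a convex duality argument, as is the additivity proof in Ref. [5]. After purification, however, it can be done by hand, and the two operators it produces need no rebalancing before they are tensored.

*Dynamical entanglement cost.*—For a bipartite channel $\mathcal N_{AB\to A'B'}$, let $K_{n,\varepsilon}$ be the least $K$ such that an LOCC channel supplied with $\Phi_K$ simulates $\mathcal N^{\otimes n}$ to within $\varepsilon$ in diamond norm. The parallel entanglement cost is

$$
E_C(\mathcal N)=\lim_{\varepsilon\to0}\liminf_{n\to\infty}\tfrac1n\log K_{n,\varepsilon}.
$$

**Proposition 2.** *Let $\alpha_{\hat AA}$ and $\beta_{\hat BB}$ be states held by Alice and Bob, respectively, and let $\rho=(\mathrm{id}_{\hat A\hat B}\otimes\mathcal N)(\alpha\otimes\beta)$. Then $E_C(\mathcal N)\ge E^{1/2}_{N,2}(\rho)$, with respect to the cut $\hat AA':\hat BB'$.*

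**Proof.** Preparing $(\alpha\otimes\beta)^{\otimes n}$ locally and running the simulation is an LOCC protocol that produces $\rho^{\otimes n}$ to within $\varepsilon$ in trace norm. For $\varepsilon<2$, fact (iii) and Eq. (2) give $(1-\varepsilon/2)^2\le K_{n,\varepsilon}f(\rho)^n$. Take logarithms, divide by $n$, and let $n\to\infty$. ∎

Maximally entangled $\alpha$ and $\beta$ give the Choi-state bound of Ref. [5, Proposition 3]. Taking $B$ and $A'$ trivial and maximizing over $\alpha$ gives the point-to-point bound of Ref. [5, Proposition 2].

*Example.*—The Choi state of the Werner–Holevo channel in dimension $d\ge2$ is proportional to the antisymmetric projector $P=(I-W)/2$, where $W$ is the swap. Put

$$
R=\frac{dI-2W}{d+2},\qquad S=\frac{d}{d+2}\,I.
$$

Then $R\succeq P$, so $\psi\preceq P\otimes I_E\preceq R\otimes I_E$. Also $R^{T_B}=\frac d{d+2}(I-2\Phi_d)$, so Eq. (3) holds with $t=d/(d+2)$. Step 2 and the proof of Proposition 2 then bound the costs of the state and the channel below by $\log(1+2/d)$. This is the known regularized PPT relative entropy of the state [15]. At $d=5$ it gives the value $0.4854\ldots$ reported in Ref. [5].

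*Concluding remarks.*—The bound of Wang, Jing, and Zhu follows from one separating hyperplane and one chain of trace inequalities. The only information about the protocol that enters is that a single classically correlated input yields a PPT output. Computability, faithfulness on non-PPT states, and additivity play no part in the proof. The Supplemental Material recovers each of them in a few lines.

**References**

[1] R. Horodecki, P. Horodecki, M. Horodecki, and K. Horodecki, Quantum entanglement, Rev. Mod. Phys. **81**, 865 (2009).

[2] P. M. Hayden, M. Horodecki, and B. M. Terhal, The asymptotic entanglement cost of preparing a quantum state, J. Phys. A **34**, 6891 (2001).

[3] X. Wang and R. Duan, Irreversibility of asymptotic entanglement manipulation under quantum operations completely preserving positivity of partial transpose, Phys. Rev. Lett. **119**, 180506 (2017).

[4] L. Lami and B. Regula, No second law of entanglement manipulation after all, Nat. Phys. **19**, 184 (2023).

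[5] X. Wang, M. Jing, and C. Zhu, Computable and faithful lower bound on entanglement cost, Phys. Rev. Lett. **134**, 190202 (2025), arXiv:2311.10649.

[6] M. Hayashi, *Quantum Information: An Introduction* (Springer, 2006).

[7] K. Fang, H. Fawzi, and O. Fawzi, Efficient approximation of regularized relative entropies and applications, arXiv:2502.15659.

[8] T. V. Kondra, R. Brinster, H. Kampermann, D. Bruß, and N. Wyderka, Very strong irreversibility of quantum entanglement, arXiv:2607.27195.

[9] A. Uhlmann, The "transition probability" in the state space of a ∗-algebra, Rep. Math. Phys. **9**, 273 (1976).

[10] J. Watrous, Semidefinite programs for completely bounded norms, Theory Comput. **5**, 217 (2009), arXiv:0901.4709.

[11] R. T. Rockafellar, *Convex Analysis* (Princeton University Press, 1970), Section 11.

[12] C. A. Fuchs and J. van de Graaf, Cryptographic distinguishability measures for quantum-mechanical states, IEEE Trans. Inf. Theory **45**, 1216 (1999).

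[13] L. Lami, F. A. Mele, and B. Regula, Computable entanglement cost under positive partial transpose operations, Phys. Rev. Lett. **134**, 090202 (2025), arXiv:2405.09613.

[14] M. Parentin and R. Ganardi, All about entanglement cost, arXiv:2612.27193.

[15] K. Audenaert, J. Eisert, E. Jané, M. B. Plenio, S. Virmani, and B. De Moor, Asymptotic relative entropy of entanglement, Phys. Rev. Lett. **87**, 217902 (2001).

## Supplemental Material

The properties below were first established in Ref. [5]. We rederive them so that the bound can be used without consulting that paper. None is needed for Theorem 1.

### I. Properties of the logarithmic fidelity of binegativity

**Proposition S1 (Faithfulness).** *The maximum defining $f(\rho)$ is attained, and $0<f(\rho)\le1$. Moreover, $E^{1/2}_{N,2}(\rho)=0$ if and only if $\rho$ is PPT.*

**Proof.** Let $(\sigma,\omega)$ be as in the definition of $\mathrm{PPT}_2$. Then $\sigma^{T_B}$ is the difference of the positive semidefinite operators $\frac12(\omega\pm\sigma^{T_B})$, whose sum is $\omega$. Hence

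$$
\operatorname{Tr}\sigma\le\|\sigma^{T_B}\|_1\le\operatorname{Tr}\omega\le\|\omega^{T_B}\|_1\le1.
$$

These pairs thus form a compact set, and the maximum is attained. By (i), $f(\rho)=\operatorname{Tr}[\psi\tau]\le\operatorname{Tr}\tau\le1$ for some extension $\tau$ of an optimal $\sigma$. If $f(\rho)=1$, then $\tau=\psi$ and $\sigma=\rho$. In that case $\|\rho^{T_B}\|_1\le1=\operatorname{Tr}\rho^{T_B}$, so $\rho$ is PPT.

Conversely, every PPT state $\pi$ lies in $\mathrm{PPT}_2$, with $\omega=\pi^{T_B}$. This gives $f(\rho)=1$ when $\rho$ is PPT. Taking $\pi$ maximally mixed gives $f(\rho)>0$ for all $\rho$. ∎

**Proposition S2 (Computability).** *The number $f(\rho)$ is the infimum of all $t$ for which Eq. (3) has a solution. This is an SDP of size polynomial in the dimensions of $A$ and $B$.*

**Proof.** By Step 1, every $t>f(\rho)$ is feasible. Conversely, let $(R,S,t)$ satisfy Eq. (3) and let $(\sigma,\omega)$ be as above. Then

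$$
F(\rho,\sigma)\le\operatorname{Tr}[R\sigma]\le\operatorname{Tr}[S\omega]\le\|S^{T_B}\|_\infty\|\omega^{T_B}\|_1\le t.
$$

The first inequality follows from (i). The second follows from

$$
2\operatorname{Tr}[S\omega-R\sigma]=\operatorname{Tr}\big[(S-R^{T_B})(\omega+\sigma^{T_B})\big]+\operatorname{Tr}\big[(S+R^{T_B})(\omega-\sigma^{T_B})\big]\ge0.
$$

The norm constraint can be written as $\pm S^{T_B}\preceq tI$. Equation (3) therefore consists of five linear matrix inequalities, each of order at most $(\dim AB)^2$. ∎

The SDP in Ref. [5] has smaller matrices and remains preferable for numerical work.

**Proposition S3 (Additivity).** *Any two finite-dimensional bipartite states satisfy $E^{1/2}_{N,2}(\rho_1\otimes\rho_2)=E^{1/2}_{N,2}(\rho_1)+E^{1/2}_{N,2}(\rho_2)$.*

**Proof.** The fidelity, the trace norm, and the operator norm are multiplicative under tensor products. By Eq. (5), a product of feasible pairs $(\sigma_j,\omega_j)$ is feasible, so $f(\rho_1\otimes\rho_2)\ge f(\rho_1)f(\rho_2)$. Again by Eq. (5), a product of solutions $(R_j,S_j,t_j)$ of Eq. (3) is a solution with $t=t_1t_2$. Proposition S2 then gives the reverse inequality. ∎
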